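\documentclass{amsart}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Disc}{\mathbb D}
\newcommand{\D}{{\rm D}}
\newcommand{\CII}{{\rm C}^{1,1}}
\newcommand{\CI}{{\rm C}^{1}}
\newcommand{\Wloc}{W^{2,p}_{\rm loc}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\val}{{\rm val}}
\newcommand{\enl}{{\rm e}}

\begin{document}

\title[The Polyak convexity principle for Sobolev mappings]
{On the Polyak convexity principle for Sobolev mappings:
optimal enlargement and counterexamples}
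\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 52A20; Secondary: 46E35, 49J52, 90C46.}
\keywords{Convex image, Sobolev mapping, regular point, difference of
convex functions, Lagrangian duality, value function}

\begin{abstract}
By the Polyak convexity principle, small Euclidean balls centered at a
regular point of a $\CII$ mapping have convex images. We study what
remains of this for $W^{2,p}$ mappings from $\R^n$ to $\R^m$, where
$n\ge m\ge2$ and $1\le p<\infty$, if the ball may be replaced by a
slightly larger convex body. For $m=2$ and $p>n$, the ball of radius
$\epsilon$ about a regular point acquires a convex image after an
enlargement of order $o(\epsilon^{1+2(p-n)/(n+1)})$, and this order is
optimal. For $m=2$, an enlargement $o(\epsilon)$ suffices at almost
every regular point if $p>n/2$ or $n=2$. In every other case there is a
continuous $W^{2,p}$ mapping, regular on a set of positive measure, under
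which no convex body has a convex image. Consequences for Lagrangian
duality with one and with two constraints are derived.
\end{abstract}

\maketitle

\section{Introduction}

A nonlinear mapping bends the boundary of a convex set, and the image
stays convex only if that boundary has enough curvature to absorb the
bending. Spheres of small radius have much curvature, while a mapping with
bounded second derivatives bends by a bounded amount. This is the
mechanism behind the convexity principle of Polyak \cite{Poly01}: if a
mapping between Hilbert spaces is $\CII$ and its derivative at a point
is onto, then all sufficiently small balls about that point have convex
images. In optimization, the principle provides nonconvex problems with
localizations that have no duality gap.

Uderzo \cite{Uder13} and Banakh, Banakh, Plichko and Prykarpatsky
\cite{BBPP12} proved the principle in Banach spaces with modulus of
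convexity of power type $2$. Other versions treat uniformly or strongly
convex sets \cite{Uder17,Ivan20}, perturbed convex multifunctions
\cite{Uder15} and reachable sets \cite{Reis07}. In \cite{Pryk21} balls
are given up, and conditions are sought for a point to have arbitrarily
small convex neighbourhoods with convex images. All these results assume
that the derivative is Lipschitz, or impose the corresponding bound on
second differences. At the end of \cite[Section 3]{Uder13}, Uderzo asks
whether some classes of nonsmooth mappings can be reached. He considers
this hardly possible by his method, and reports a $\CI$ counterexample
due to Ioffe.

The present paper answers this question for the Sobolev classes
$W^{2,p}$ of mappings from $\R^n$ to $\R^m$, $n\ge m\ge2$, of which
$\CII$ is the case $p=\infty$. Taken literally, the principle fails for
every finite $p$. We measure the failure by the least $t$ such that some
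convex body lying between the Euclidean balls of radii $\epsilon$ and
$\epsilon+t$ has a convex image. The outcome depends on the dimension of
the range.

If $m=2$ and $n<p<\infty$, then at every regular point
$$
   t=o\big(\epsilon^{\,1+2(p-n)/(n+1)}\big),
$$
and examples show that no better order is valid
(Theorems \ref{thm:upper} and \ref{thm:lower}). The exponent tends to
infinity with $p$, in agreement with Polyak's value $t=0$. If $m=2$ and
either $p>n/2$ or $n=2$, one still has $t=o(\epsilon)$ at almost every
regular point, and the ball can be replaced by any convex body
(Theorem \ref{thm:ae}). For $p\le n$ this covers mappings which are not
Lipschitz on any open set. In all the remaining cases with $p<\infty$,
it may happen that no convex body at all has a convex image
(Theorems \ref{thm:three} and \ref{thm:needles}). For $m\ge3$ a single
$\CI$ mapping, regular everywhere, shows this for all finite $p$.

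In the positive results the bending is unbounded, possibly on every open
set, so the body has to be adapted to the mapping. When the range is a
plane, only a curve on the body is sent to the boundary of the image. We
build this curve from solutions of a Newton equation whose force is the
size of the second derivative of the mapping. Since the flow of such an
equation preserves area, some solution feels little force in total.
Averaging over a measure preserving flow is a familiar device in the
theory of differential equations with rough coefficients (see, for
instance, \cite{CriDeL08}). We do not know of an earlier use of it for the
convexity of images. The counterexamples are made of classical
ingredients, namely fast oscillations, lacunary series and logarithmic
cut-off functions.

Section \ref{sec:2} fixes the notation and contains three lemmas.
The positive results and the examples delimiting them are proved in
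Section \ref{sec:3}. Section \ref{sec:4} shows how they separate
extremum problems with one constraint from those with two.


\section{Notations and preliminaries}\label{sec:2}

The symbol $|\cdot|$ stands for the Euclidean norm and for the associated
norms of linear and bilinear mappings. The closed Euclidean ball is
$\ball{x}{r}$, the closed unit ball of $\R^n$ is $\B$, and that of $\R^2$
is $\Disc$. A {\em convex body} is a compact convex set with nonempty
interior. Points of $\R^n=\R^2\times\R^{n-2}$ are written $x=(y,z)$, and
$\pi(x)=y$. If $n=2$, everything concerning the variable $z$ is to be
omitted. Smooth means ${\rm C}^\infty$, and $t^\pm=\max\{\pm t,0\}$.

\subsection{Convex bodies with convex images}

\begin{definition}
Let $\Omega\subseteq\R^n$ be open, let $f:\Omega\longrightarrow\R^m$ be
continuous and let $x_0\in\Omega$, $\epsilon>0$. The {\em enlargement}
$\enl_f(x_0,\epsilon)\in[0,+\infty]$ is the infimum of those $t\ge0$ for
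which there is a convex body $K\subseteq\Omega$ such that
$$
   \ball{x_0}{\epsilon}\subseteq K\subseteq\ball{x_0}{\epsilon+t}
   \qquad\text{and}\qquad f(K)\text{ is convex}.
$$
\end{definition}

A point $x_0$ is {\em regular} if $\D f(x_0)$ is onto. For a Sobolev
mapping, $\D f$ is the weak derivative, defined almost everywhere. In
these terms, the theorem in \cite{Poly01} says that
$\enl_f(x_0,\epsilon)=0$ for all small $\epsilon$, if $f$ is $\CII$ near
the regular point $x_0$.

\begin{lemma}\label{lem:limit}
Let continuous mappings $F_k:2\B\longrightarrow\R^m$ converge uniformly
to $F$, and let $K_k\subseteq2\B$ be convex bodies with $F_k(K_k)$ convex.
Then a subsequence of $(K_k)$ converges in the Hausdorff metric to a
compact convex set $K$, and $F(K)$ is convex.
\end{lemma}

\begin{proof}
The Blaschke selection theorem gives $K$. Along the subsequence,
$F_k(K_k)\to F(K)$, and a compact Hausdorff limit of convex sets is convex.
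\end{proof}

We shall also use the Tietze--Nakajima theorem (see \cite{Vale64}): a
closed connected set $E\subseteq\R^2$ is convex, provided that each of its
points has a neighbourhood whose intersection with $E$ is convex.

\subsection{Concave functions with prescribed bending}

The next lemma is the source of all the positive results. It asks for no
pointwise bound on $g$.

\begin{lemma}\label{lem:newton}
Let $a,d>0$ and $b\in\R$. Let $g:\R^2\longrightarrow[0,+\infty)$ be
continuous with compact support, and suppose that $\int_{\R^2}g<ad/4$.
Then there is a smooth function $v:\R\longrightarrow\R$ such that
$$
   v(0)\in[b,b+d],\qquad |v'(t)|\le a,\qquad v''(t)\le-g(t,v(t)),
   \quad\forall t\in\R.
$$
In particular, $\int_\R g(t,v(t))\,{\rm d}t\le2a$.
\end{lemma}

\begin{proof}
After increasing $g$ slightly, we may assume that it is smooth. For
$\xi\in Z=[b,b+d]\times[-a/2,a/2]$ let $v_\xi$ be the solution on $\R$ of
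$$
   v''=-g(t,v),\qquad (v(0),v'(0))=\xi,
$$
and let $I(\xi)$ be the integral of $g(t,v_\xi(t))$ over
$\{t:|v_\xi'(t)|\le a\}$. For each $t$, the injective mapping
$\xi\mapsto(v_\xi(t),v_\xi'(t))$ preserves area, by Liouville's theorem.
Hence
$$
   \int_ZI(\xi)\,{\rm d}\xi\le2a\int_{\R^2}g<\frac a2\cdot ad.
$$
Since $Z$ has area $ad$, some $\xi$ satisfies $I(\xi)<a/2$. For this $\xi$
the function $|v'_\xi|$ never reaches $a$. Otherwise, between $0$ and the
nearest time at which it does, $v_\xi'$ would change by at least $a/2$ and
by at most $I(\xi)$. The last assertion follows by integrating $-v''$.
\end{proof}

\subsection{A property of Sobolev mappings}

We call $p\in[1,\infty)$ {\em admissible} if $p>n/2$ or $n=2$. For such $p$,
the space $W^{2,p}$ on a ball of $\R^n$ embeds continuously in the bounded
continuous functions (see \cite[Theorem 4.12]{AdaFou03}), and we always
take the continuous representative. For $p>n$ this is $\CI$, and Morrey's
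inequality
$$
   |\D h(x)-\D h(x')|\le c(n,p)\,\|\D^2h\|_{L^p}\,|x-x'|^{1-n/p}
$$
holds on balls and on $\R^n$. For this inequality, the Poincar\'e and
relative isoperimetric inequalities, and the coarea formula, see
\cite{EvaGar92}. The following lemma is a variant of standard capacitary
estimates. It will be needed only in Subsection \ref{sub:ae}.

\begin{lemma}\label{lem:cover}
Let $p$ be admissible and $\tau>0$. There is $\eta>0$ with the following
property. If $h:\R^n\longrightarrow\R^2$ is smooth, is supported in $4\B$
and satisfies $\|h\|_{W^{2,p}}\le\eta$, then there are finitely many balls
$\ball{x_i}{\varrho_i}$, with $\sum_i\varrho_i^{n-1}\le\tau$, such that
$$
   |h(x')-h(x)|\le\tau|x'-x|,\quad\forall x'\in\R^n,\
   \forall x\notin\textstyle\bigcup_i\ball{x_i}{\varrho_i}.
$$
\end{lemma}

\begin{proof}
Below, $c$ denotes constants depending on $n$ and $p$ only. For small
$\eta$ one has $|h|\le\tau/4$. The function
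$P(x)=\sup_{\xi\ne0}|h(x+\xi)-h(x)|/|\xi|$ is continuous, because $\D h$ is
Lipschitz, and $P\le\tau/4$ outside $5\B$. Thus $Z=\{P\ge\tau\}$ is compact.

Fix a small $\kappa>0$, depending on $n,p,\tau$. By the coarea formula
there is $t\in(\kappa/2,\kappa)$ such that the bounded set
$E=\{|\D h|>t\}$ has perimeter at most $c\eta/\kappa$. Consider the measure
$$
   \mu=\kappa^{-p}|\D^2h|^p\,{\rm d}x+\kappa^{-1}{\rm Per}(E;\cdot).
$$
Suppose that $\mu(\ball{x}{r})<r^{n-1}$ for every $r>0$. As $\kappa$ is
small, the relative isoperimetric inequality prevents $E$ from filling
exactly half of $\ball{x}{r}$. It fills less than half for large $r$, hence,
by continuity, for all $r$. For $r\le1$, the mapping
$h_r(\xi)=h(x+r\xi)/r$ therefore satisfies $|\D h_r|\le\kappa$ on half of
$\B$, as well as
$$
   \int_\B|\D^2h_r|^p=r^{p-n}\int_{\ball{x}{r}}|\D^2h|^p
   \le\kappa^pr^{p-1}\le\kappa^p.
$$
The Poincar\'e inequality gives $\|\D h_r\|_{L^p(\B)}\le c\kappa$. By the
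same inequality and the Sobolev embedding, the oscillation of $h_r$ on $\B$
is at most $c\kappa\le\tau/2$. Together with $|h|\le\tau/4$, this yields
$P(x)\le\tau/2$.

Every point of $Z$ is thus the centre of a ball with
$\mu(\ball{x}{r})\ge r^{n-1}$. Cover $Z$ by finitely many of these balls
and select a disjoint subfamily whose threefold dilates cover $Z$. The radii
of the dilates satisfy $\sum_i\varrho_i^{n-1}\le3^{n-1}\mu(\R^n)$, which is
at most $\tau$ if $\eta$ is small.
\end{proof}


\section{The Polyak convexity principle in Sobolev classes}\label{sec:3}

\subsection{The optimal enlargement}

We begin with a statement at unit scale. Notice that $\ell^{n+1}$ is the
order of the volume of a cap of $\B$ of height $\ell^2$.

\begin{proposition}\label{pro:cap}
Let $2\le n<p<\infty$. There is $\tau=\tau(n,p)\in(0,1/2)$ with the following
property. Let $0<\ell\le\tau$ and let $h\in W^{2,p}(\R^n;\R^2)$ be supported
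in $3\B$, with
\begin{equation}\label{in:small}
   \int_{\R^n}|\D^2h|^p\le\tau^{p+n}\ell^{n+1}.
\end{equation}
Then $(\pi+h)(K)$ is convex for some convex body $K$ with
$\B\subseteq K\subseteq(1+2\ell^2)\B$.
\end{proposition}

\begin{proof}
By mollification and Lemma \ref{lem:limit}, we may assume that $h$ is smooth
and supported in $4\B$. Put $F=\pi+h$. The constants implied by $O(\cdot)$
depend on $n$ and $p$ only, and $\tau$ is taken small with respect to them.
Since $\|\D^2h\|_{L^p}\le\tau\ell^{n/p}$, Morrey's inequality gives
\begin{equation}\label{in:morrey}
   \D h(x)-\D h(x')=O(\tau)(\ell+|x-x'|),\qquad \D h=O(\tau).
\end{equation}
Moreover, the function $k=(|\D^2h|-\tau)^+\le\tau^{1-p}|\D^2h|^p$ satisfies
$\int_{\R^n}k\le(\tau\ell)^{n+1}$.

\smallskip
{\em Step 1: choice of a surface.}
The range of $\D F(x)^\top$ is the graph of the linear mapping
$$
   A(x)=\D_zF(x)^\top\big(\D_yF(x)^\top\big)^{-1}:\R^2\longrightarrow\R^{n-2}.
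$$
The estimates \eqref{in:morrey} hold with $A$ in place of $\D h$. Hence the
mollification $\bar A$ of $A$ at scale $\ell$ satisfies
$\bar A-A=O(\tau\ell)$, $\D\bar A=O(\tau)$ and $\D^2\bar A=O(\tau/\ell)$. For
$|y|<3$, the contraction $z\mapsto\bar A(y,z)y$ has a unique fixed point
$s_0(y)$, which is smooth in $y$. By Fubini's theorem, applied to the
translates $s_0+w$ with $w\in\R^{n-2}$, $|w|\le\tau\ell$, we can choose one
of them, say $s$, so that $\sigma(y)=(y,s(y))$ satisfies
\begin{equation}\label{in:trace}
   \int_{|y|<3}k(\sigma(y))\,{\rm d}y=O(\tau^3\ell^3).
\end{equation}
Implicit differentiation gives
\begin{equation}\label{in:s}
   s=O(\tau),\qquad\D s=O(\tau),\qquad\D^2s=O(\tau/\ell),
\end{equation}
and the fixed point equation gives, for $|y|<3$ and every $z$,
\begin{equation}\label{in:silh}
   A(y,z)y=s(y)+O(\tau)(\ell+|z-s(y)|).
\end{equation}
The mapping $G=F\circ\sigma$ has $\D G=I+O(\tau)$, so it is a diffeomorphism
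of $\{|y|<3\}$ onto an open set. Put $q(y)=|\sigma(y)|^2-1$. Then
$q=|y|^2-1+O(\tau)$, $\nabla q=2y+O(\tau)$ and, since $\ell\le\tau$,
$\D^2q=O(\tau/\ell)$.

\smallskip
{\em Step 2: choice of a domain on the surface.}
Take finitely many orthonormal linear coordinate systems $(t_j,r_j)$ on
$\R^2$ such that $\min_j|t_j(y)|\le\ell$ for all $y\in2\Disc$. Let
$R=[-4\ell,4\ell]\times[0,4\ell^2]$. A point of $2\Disc$ at which
$(t_j,q)\in R$ has $r_j=\pm1+O(\tau)$, and
$\partial q/\partial r_j=2r_j+O(\tau)$. Thus the mapping
$y\mapsto(t_j(y),q(y))$ has exactly two smooth inverse branches $y_j^\pm$
over $R$ with values in $2\Disc$, and on their ranges its Jacobian has modulus
$2+O(\tau)$. By \eqref{in:trace}, the function
$$
   g_j=4\,k\circ\sigma\circ y_j^++4\,k\circ\sigma\circ y_j^-
$$
extends from $R$ to a nonnegative continuous function on $\R^2$ with compact
support and integral less than $\ell^3/16$. Apply Lemma \ref{lem:newton} to
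$(t,v)\mapsto g_j(t,v+t^2/4)$, with $a=\ell/4$, $d=\ell^2$, $b=2\ell^2$. Let
$v_j$ be the resulting function and $u_j(t)=v_j(t)+t^2/4$. Then
\begin{equation}\label{in:uj}
   u_j''(t)\le\frac12-g_j(t,u_j(t)),\qquad
   2\ell^2+\frac{t^2-\ell|t|}4\le u_j(t)\le3\ell^2+\frac{t^2+\ell|t|}4.
\end{equation}
On $2\Disc$ define $U=\min_ju_j\circ t_j$. By \eqref{in:uj},
$\ell^2<U<4\ell^2$, and $|y|^2/4-U(y)$ is convex. If the index $j$ attains the
minimum at $y$, then $|t_j(y)|<4\ell$, and hence $|u_j'(t_j(y))|\le3\ell$. So
$U$ is $3\ell$-Lipschitz. Set
$$
   \Delta=\{y\in2\Disc:\ q(y)\le U(y)\}.
$$
The function $q-U$ is negative for $|y|\le1/2$, increases along rays for
$|y|\ge1/2$, and is positive for $|y|=2$. Therefore $\Delta$ is compact and
connected, and $q=U$ on $\bd\Delta$.

\smallskip
{\em Step 3: the set $G(\Delta)$ is convex.}
Let $y_0\in\bd\Delta$. Near $y_0$, the set $\Delta$ is the intersection of the
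sets $\Delta_j=\{q\le u_j\circ t_j\}$ over the indices attaining the minimum
at $y_0$. By the Tietze--Nakajima theorem it suffices to show that, for each
such $j$, the set $G(\Delta_j)$ meets small discs about $G(y_0)$ in convex
sets.

Write $u=u_j$. Near $y_0$, the boundary of $\Delta_j$ is the smooth arc
$y(t)=y_j^\pm(t,u(t))$, for one choice of sign. Put $x(t)=\sigma(y(t))$. All
quantities are now evaluated at $t=t_j(y_0)$. Let $\beta=\frac12-u''$, so that
$\beta\ge4k(x)\ge0$. Differentiating $t_j(y(t))=t$ and $q(y(t))=u(t)$, and using
\eqref{in:s}, we obtain
$$
   x'=(e,0)+O(\tau),\qquad x''=O(\beta+\tau/\ell),
$$
where $e$ is the unit vector of the $t_j$-axis. From $|x(t)|^2=1+u(t)$ we get
$$
   \langle x,x'\rangle=\frac{u'}2=O(\ell),\qquad
   \langle x,x''\rangle=\frac{u''}2-|x'|^2=-\frac34-\frac\beta2+O(\tau).
$$
The vectors $\nu_0=(y_0,A(x)y_0)$ and $\nu_1=(e,A(x)e)$ lie in the range of
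$\D F(x)^\top$. By \eqref{in:silh}, $\nu_0=x+O(\tau\ell)$, so
$\langle\nu_0,x'\rangle=O(\ell)$, whereas $\langle\nu_1,x'\rangle=1+O(\tau)$.
Subtracting from $\nu_0$ a multiple of $\nu_1$, we find $\lambda\in\R^2$ such
that $\nu=\D F(x)^\top\lambda$ satisfies
$$
   \langle\nu,x'\rangle=0,\qquad\nu=x+O(\ell),\qquad|\lambda|=1+O(\tau).
$$
Thus $\lambda$ is normal to the arc $F\circ x$. It is an outer normal to
$G(\Delta_j)$, because the direction $y_0$ points out of $\Delta_j$ at $y_0$ and
$\langle\lambda,\D G(y_0)y_0\rangle=\langle\nu,\D\sigma(y_0)y_0\rangle>0$.
Finally, as $|\D^2h(x)|\le\tau+\beta/4$,
\begin{align*}
   \langle\lambda,(F\circ x)''\rangle
   &=\langle x,x''\rangle+\langle\nu-x,x''\rangle
     +\langle\lambda,\D^2h(x)[x',x']\rangle\\
   &\le-\frac34-\frac\beta2+\frac\beta4+O(\tau)(1+\beta)<0.
\end{align*}
Hence, with $\lambda$ as the upward direction, $G(\Delta_j)$ is near $G(y_0)$
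the hypograph of a function with negative second derivative, as required.

\smallskip
{\em Step 4: the convex body.}
Define $\chi$ on $[0,+\infty)$ by $\chi(0)=0$ and $\chi'(r)=(\ell-r)^+/2$, so
that $0\le\chi\le\ell^2/4$. For $x=(y,z)\in2\B$ put
$$
   \zeta(x)=z-s(y),\qquad\Theta(x)=|x|^2-1-U(y)+\chi(|\zeta(x)|).
$$
We claim that $\Theta$ is convex. Take two points of $2\B$ at distance $d$ and,
for each term of $\Theta$, subtract its value at their midpoint from the mean of
its values at the two points. For $|x|^2$ the result is $d^2/4$, and for $-U$ it
is at least $-d^2/16$. For the last term it is at least $-d^2/16-O(\tau)d^2$.
Indeed, $\chi(|\cdot|)+|\cdot|^2/4$ is convex, $\chi(|\cdot|)$ is
$\ell/2$-Lipschitz, $|\D\zeta|\le1+O(\tau)$ and $\D^2\zeta=O(\tau/\ell)$. The
sum is nonnegative, which proves the claim.

Let $K=\{\Theta\le0\}$. Since $\chi<U<4\ell^2$, this convex body lies between
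$\B$ and $(1+2\ell^2)\B$. Its points with $\zeta=0$ are exactly those of
$\sigma(\Delta)$, so $G(\Delta)\subseteq F(K)$.

As $G(\Delta)$ is closed and convex, the opposite inclusion follows if, for every
$\lambda\ne0$, each maximizer $x=(y,z)$ of $\langle\lambda,F\rangle$ on $K$ has
$\zeta=\zeta(x)=0$. The nonzero vector $\D F(x)^\top\lambda$ is an outer normal
to $K$ at $x$. Since $\Theta(0)<0$, it is a positive multiple of a subgradient of
$\Theta$ at $x$. If $\zeta\ne0$, this subgradient has the form
$$
   \big(2y+O(\ell),\ 2z+\chi'(|\zeta|)\,\zeta/|\zeta|\big).
$$
It belongs to the graph of $A(x)$, so \eqref{in:silh} yields
$$
   2|\zeta|+\chi'(|\zeta|)=O(\tau)(\ell+|\zeta|).
$$
This is impossible, because the left-hand side is at least $(\ell+|\zeta|)/2$.
Hence $F(K)=G(\Delta)$, which is convex.
\end{proof}

In the next two theorems we set
$$
   \gamma=1+\frac{2(p-n)}{n+1}.
$$

\begin{theorem}\label{thm:upper}
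Let $\Omega\subseteq\R^n$ be open, $f:\Omega\longrightarrow\R^2$ and
$x_0\in\Omega$. Suppose that:

\noindent $(i)$ $f\in\Wloc(\Omega;\R^2)$, with $2\le n<p<\infty$;

\noindent $(ii)$ $\D f(x_0)$ is onto.

\noindent Then $\enl_f(x_0,\epsilon)=o(\epsilon^\gamma)$ as $\epsilon\to0^+$.
\end{theorem}

\begin{proof}
After a rotation of $\R^n$ and a linear automorphism of $\R^2$, we may assume that
$\D f(x_0)=\pi$. Fix a smooth function $\phi$, equal to $1$ on $2\B$ and supported
in $3\B$, and put
$$
   h_\epsilon(x)=\phi(x)\left[\frac{f(x_0+\epsilon x)-f(x_0)}{\epsilon}-\pi(x)\right].
$$
The bracket and its derivative vanish at $0$. By Morrey's inequality on $3\B$,
$$
   \int_{\R^n}|\D^2h_\epsilon|^p\le c\,\epsilon^{p-n}
   \int_{\ball{x_0}{3\epsilon}}|\D^2f|^p=o(\epsilon^{p-n}).
$$
So \eqref{in:small} holds with some $\ell=o(\epsilon^{(p-n)/(n+1)})$. If $K$ is
given by Proposition \ref{pro:cap}, then $f(x_0+\epsilon K)$ is convex, whence
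$\enl_f(x_0,\epsilon)\le2\epsilon\ell^2=o(\epsilon^\gamma)$.
\end{proof}

Neither the exponent nor the unspecified factor $o(1)$ can be improved.

\begin{theorem}\label{thm:lower}
Let $2\le n<p<\infty$, and let $\omega$ be a positive function with
$\omega(\epsilon)\to0$ as $\epsilon\to0^+$. There exist
$f\in\Wloc(\R^n;\R^2)$, regular everywhere and smooth off the origin, and a
sequence $\epsilon_k\to0^+$ such that
$$
   \enl_f(0,\epsilon_k)\ge\omega(\epsilon_k)\,\epsilon_k^\gamma,\quad\forall k.
$$
\end{theorem}

\begin{proof}
Write $x=(x_1,x_2,z)$. For $0<\ell\le1/100$ let
$$
   Q_\ell=\{x:\ |x_1|\le\ell,\ |x_2-1|\le2\ell^2,\ |z|\le3\ell\}.
$$
Take a smooth $\phi_\ell$ with values in $[0,1]$, equal to $1$ on $Q_\ell$ and
supported in the concentric set of twice the size. The latter lies in
$\{3/4\le|x|\le5/4\}$. Put $V_\ell(x)=16N^{-2}\phi_\ell(x)\cos(Nx_1)$, with
$N=N(\ell)$ so large that $|V_\ell|\le\ell^2/2$, $|\D V_\ell|\le\ell$,
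$|\D^2V_\ell|\le17$ and
\begin{equation}\label{in:osc}
   16\int_{-\ell}^\ell(\ell-|t|)(\cos Nt)^-\,{\rm d}t>4\ell^2.
\end{equation}
The last requirement can be met because the mean value of $(\cos t)^-$ exceeds
$1/4$. Observe that $\int|\D^2V_\ell|^p\le c\,\ell^{n+1}$.

Define $\ell_k$ by $\epsilon_k\ell_k^2=\omega(\epsilon_k)\epsilon_k^\gamma$, where
the $\epsilon_k\le1$ are chosen so that $\epsilon_{k+1}\le\epsilon_k/4$,
$\ell_{k+1}\le\ell_k\le1/100$ and $\sum_k\omega(\epsilon_k)<\infty$. Set
$$
   f(x)=\Big(x_1,\ x_2+\sum_k\epsilon_kV_{\ell_k}(x/\epsilon_k)\Big).
$$
The terms have disjoint supports, which shrink to the origin. Thus $f$ is $\CI$,
regular everywhere and smooth off the origin. It belongs to $\Wloc$ because
$$
   \sum_k\epsilon_k^{p-n}\ell_k^{n+1}=\sum_k\omega(\epsilon_k)^{(n+1)/2}<\infty.
$$

Fix $k$ and put $\ell=\ell_k$. On $2\B$ one has
$f(\epsilon_kx)/\epsilon_k=(x_1,x_2+V(x))$, where $|V|\le\ell^2/2$, and
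$V=16N^{-2}\cos(Nx_1)$ on $Q_\ell$. Suppose that a convex body $K$, with
$\B\subseteq K\subseteq(1+\ell^2)\B$, has a convex image under this mapping. Then
both functions
$$
   u(t)=\max_{x\in K,\ x_1=t}x_2,\qquad
   \tilde u(t)=\max_{x\in K,\ x_1=t}\big(x_2+V(x)\big)
$$
are concave on $[-1,1]$. Let $|t|\le\ell$. Then $|u(t)-1|\le\ell^2$, so a maximizer
in either problem has $x_2\ge1-2\ell^2$ and
$|z|^2\le(1+\ell^2)^2-(1-2\ell^2)^2\le6\ell^2$. It therefore lies in $Q_\ell$, and
$$
   \tilde u(t)=u(t)+16N^{-2}\cos Nt.
$$
The concavity of $u$ and $\tilde u$ gives $-u''\ge16(\cos Nt)^-$ on $(-\ell,\ell)$,
in the sense of measures. Integrating against $\ell-|t|$ and using \eqref{in:osc},
we find $2u(0)-u(\ell)-u(-\ell)>4\ell^2$. This contradicts $|u-1|\le\ell^2$. Hence
$\enl_f(0,\epsilon_k)\ge\epsilon_k\ell_k^2$.
\end{proof}

\subsection{Mappings with unbounded derivative}\label{sub:ae}

If $p\le n$, the derivative may be unbounded, or degenerate, arbitrarily near a
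regular point. Lemma \ref{lem:newton} is then given a second task, which is to
keep the boundary curve away from the balls of Lemma \ref{lem:cover}.

\begin{proposition}\label{pro:rough}
Let $n\ge2$, let $p$ be admissible, and let $S,S'\subseteq2\B$ be convex bodies
with $S\subseteq\inte S'$. There is $\eta>0$ such that, whenever
$h\in W^{2,p}(\R^n;\R^2)$ is supported in $3\B$ and $\|h\|_{W^{2,p}}\le\eta$, the
set $(\pi+h)(K)$ is convex for some convex body $K$ with $S\subseteq K\subseteq S'$.
\end{proposition}

\begin{proof}
As before, we may assume that $h$ is smooth and supported in $4\B$, and we put
$F=\pi+h$.

\smallskip
{\em Step 1: data independent of $h$.}
Choose finitely many orthonormal linear coordinate systems $(t_j,r_j)$ on $\R^2$,
numbers $b_j$ and $\delta\in(0,1)$ such that $r_j\le b_j-2\delta$ on $\pi(S)$,
while the polygon $\Pi=\bigcap_j\{r_j\le b_j+2\delta\}$ lies in $\pi(\inte S')$.
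Since $\inte S'$ is convex, a partition of unity provides a smooth compactly
supported $s_0:\R^2\longrightarrow\R^{n-2}$ with $(y,s_0(y))\in\inte S'$ for
$y\in\Pi$. Take $w_0\in(0,1]$ such that
$$
   \sigma_w(y)=(y,s_0(y)+w)\in S',\quad\forall y\in\Pi,\ |w|\le w_0.
$$
Let $L\ge1$ be a Lipschitz constant of the mappings $\sigma_w$. By the chain rule
there is $c_0$, independent of $h$ and $w$, with
$8|\D^2(h\circ\sigma_w)|\le c_0(|\D h|+|\D^2h|)\circ\sigma_w$. Fix a continuous
compactly supported $g_0\ge0$ on $\R^2$, with $\int g_0<\delta^2/16$, and
$\kappa>0$ such that $g_0\ge\kappa$ on all the rectangles
$\{|t_j|\le2,\ |r_j-b_j|\le2\delta\}$.

In what follows, $\tau$ is small with respect to these data, and $\eta\le\tau$ is
as in Lemma \ref{lem:cover}.

\smallskip
{\em Step 2: choice of the curves.}
Let $\ball{x_i}{\varrho_i}$ be the balls of Lemma \ref{lem:cover}. Take continuous
functions $0\le\psi_i\le1/\varrho_i$, equal to $1/\varrho_i$ on
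$\ball{x_i}{2\varrho_i}$ and supported in $\ball{x_i}{3\varrho_i}$. The integral over
$\R^n$ of
$$
   g_1=c_0(|\D h|+|\D^2h|)+2L\sum_i\psi_i
$$
is at most a constant times $\tau$. By Fubini's theorem there is $|w|\le w_0$ with
$\int_{\R^2}g_1\circ\sigma_w<\delta^2/16$. Write $\sigma=\sigma_w$, $s=s_0+w$ and
$H=h\circ\sigma$.

Apply Lemma \ref{lem:newton} to $g=g_0+g_1\circ\sigma$, in the coordinates
$(t_j,r_j)$, with $a=\delta/2$, $d=\delta$ and $b=b_j$. We get concave functions
$v_j$, which satisfy $b_j-\delta\le v_j\le b_j+2\delta$ and $v_j''\le-\kappa$ on
$[-2,2]$. Put
$$
   d_j=v_j\circ t_j-r_j,\qquad\Gamma=\bigcup_j\{d_j=0\},\qquad
   \Delta=\bigcap_j\{d_j\ge0\}.
$$
Then $d_j\ge\delta$ on $\pi(S)$. The set $\Delta$ is closed and convex, and
$\varnothing\ne\Delta\cap2\Disc\subseteq\Pi\subseteq\inte2\Disc$. So
$\Delta\subseteq\Pi$.

The set $\sigma(\Gamma)$ meets none of the balls $\ball{x_i}{\varrho_i}$. Indeed,
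$t\mapsto\sigma(t,v_j(t))$ is $2L$-Lipschitz. If it met such a ball, it would stay in
$\ball{x_i}{2\varrho_i}$ during an interval of length $\varrho_i/L$. This would give
$\int g(t,v_j(t))\,{\rm d}t\ge2$, whereas that integral is at most $\delta$.
Consequently,
\begin{equation}\label{in:cone}
   |h(x)-H(y)|\le\tau|x-\sigma(y)|,\quad\forall x\in\R^n,\ \forall y\in\Gamma.
\end{equation}

\smallskip
{\em Step 3: the candidate for the image.}
By \eqref{in:cone}, the restriction of $H$ to $\Gamma$ is $L\tau$-Lipschitz, and
$|\D H|\le L\tau\le1/4$ on $\Gamma$. By Kirszbraun's theorem, this restriction has a
bounded $L\tau$-Lipschitz extension $\tilde H$ to $\R^2$. Then
$\Phi={\rm id}+\tilde H$ is a homeomorphism of $\R^2$ with $2$-Lipschitz inverse.

In the coordinates $(t_j,r_j)$, let $y(t)=(t,v_j(t))$ and
$\alpha=\Phi\circ y=y+H\circ y$. The first component of $\alpha'$ exceeds $1/2$, and
\begin{align*}
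   \det(\alpha',\alpha'')&=\det(I+\D H)\,v_j''+\det(\alpha',\D^2H[y',y'])\\
   &\le\tfrac12v_j''+4|\D^2H|\le0.
\end{align*}
Thus $\alpha$ traces the graph of a concave function on $\R$. The set
$\Phi(\{d_j\ge0\})$ is one of the two closed sides of this graph, and it is the lower
one, since $\tilde H$ is bounded. Hence $\Phi(\Delta)=\bigcap_j\Phi(\{d_j\ge0\})$ is
convex.

\smallskip
{\em Step 4: the convex body.}
On $\Delta$, the Hessian of $\exp(-d_j)$ is the quadratic form
$$
   (\xi_1,\xi_2)\mapsto\exp(-d_j)\big[(\xi_2-v_j'\xi_1)^2-v_j''\xi_1^2\big].
$$
It is at least $\kappa_1|\xi|^2$, with $\kappa_1>0$ depending only on the data of
Step 1. So, if $\rho=\min_j(1-\exp(-d_j))$, the function $-\rho(y)-\kappa_1|y|^2/2$ is
convex on $\Delta$. The function $|z-s(y)|=\max_{|e|\le1}\langle e,z-s(y)\rangle$
becomes convex when $\|\D^2s_0\|_\infty|y|^2/2$ is added to it. Choose $\Lambda$,
again depending only on the data of Step 1, with
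$\Lambda\kappa_1\ge\|\D^2s_0\|_\infty$ and
$\Lambda(1-\exp(-\delta))\ge3+\|s_0\|_\infty$. Then
$$
   K=\{(y,z)\in S':\ y\in\Delta,\ |z-s(y)|\le\Lambda\rho(y)\}
$$
is a convex body containing $S$ and $\sigma(\Delta)$.

Let $x=(y,z)\in K$, let $y_*$ be a point of $\bd\Delta\subseteq\Gamma$ nearest to $y$,
and let $d=|y-y_*|$. Each $d_j$ is $2$-Lipschitz and one of them vanishes at $y_*$, so
$\rho(y)\le2d$ and $|x-\sigma(y_*)|\le(2\Lambda+L)d$. By \eqref{in:cone},
$$
   |F(x)-\Phi(y)|\le|h(x)-H(y_*)|+|\tilde H(y_*)-\tilde H(y)|
   \le2\tau(\Lambda+L)d\le d/2.
$$
Hence $\Phi^{-1}(F(x))\in\ball{y}{d}\subseteq\Delta$, which proves that
$F(K)\subseteq\Phi(\Delta)$. The continuous mapping
$\Phi^{-1}\circ F\circ\sigma:\Delta\longrightarrow\Delta$ fixes every point of
$\bd\Delta$, so it is onto by Brouwer's no-retraction theorem. Therefore
$F(K)=\Phi(\Delta)$.
\end{proof}

\begin{theorem}\label{thm:ae}
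Let $\Omega\subseteq\R^n$ be open, $n\ge2$, and $f:\Omega\longrightarrow\R^2$.
Suppose that:

\noindent $(i)$ $f$ is continuous and belongs to $\Wloc(\Omega;\R^2)$, with
$1\le p<\infty$;

\noindent $(ii)$ $p>n/2$ or $n=2$.

\noindent Then almost every regular point $x_0$ has the following property. For each
convex body $S\subseteq\R^n$, each $\theta>0$ and all sufficiently small $\epsilon>0$,
there is a convex body $K$ such that
$$
   x_0+\epsilon S\subseteq K\subseteq x_0+\epsilon(S+\theta\B)
   \qquad\text{and}\qquad f(K)\text{ is convex}.
$$
In particular, $\enl_f(x_0,\epsilon)=o(\epsilon)$. If $p>n$, every regular point has
this property.
\end{theorem}

\begin{proof}
As $\epsilon\to0^+$, one has
$$
   \epsilon^{-n}\int_{\ball{x_0}{\epsilon}}
   \big(|\D f-\D f(x_0)|^p+\epsilon^p|\D^2f|^p\big)\longrightarrow0
$$
for almost every $x_0$, by the Lebesgue differentiation theorem, and for every $x_0$ if
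$p>n$. Let such an $x_0$ be regular. We may assume that $\D f(x_0)=\pi$,
$S\subseteq\B$ and $\theta\le1$. By the Poincar\'e inequality, for suitable constants
$c_\epsilon\in\R^2$ the mappings $f(x_0+\epsilon x)/\epsilon-\pi(x)-c_\epsilon$ tend to
$0$ in $W^{2,p}(\inte3\B)$. Multiply them by the cut-off function $\phi$ used for
Theorem \ref{thm:upper}, and apply Proposition \ref{pro:rough} with $S'=S+\theta\B$.
\end{proof}

\subsection{Mappings with no convex image of a convex body}

For ranges of dimension at least $3$, boundedness of the second derivative cannot be
replaced by the integrability of any finite nondecreasing function of its norm.

\begin{theorem}\label{thm:three}
Let $\Psi:[0,+\infty)\longrightarrow[1,+\infty)$ be nondecreasing. There is
$V\in\CI(\R^2)$ such that:

\noindent $(i)$ $V\in\Wloc(\R^2)$ for all $p<\infty$, and $\Psi(|\D^2V|)$ is locally
integrable;

\noindent $(ii)$ $V$ is not a difference of convex functions on any open disc.

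\noindent For $n\ge m\ge3$, the mapping $f:\R^n\longrightarrow\R^m$ given by
$$
   f(x)=\big(x_1,\dots,x_{m-1},\ x_m+V(x_1,x_2)\big)
$$
is regular everywhere, and no bounded convex set with nonempty interior has a convex
image under $f$.
\end{theorem}

\begin{proof}
Enumerate the rationals. Let $a_k:\R\longrightarrow[0,1]$ be smooth, equal to $1$ at the
first $k$ of them, with compact support of measure at most $2^{-k}/\Psi(2k^2)$. Put
$$
   V(t,r)=\sum_{k\ge1}kN_k^{-2}a_k(r)\cos(N_kt),
$$
where $N_0=1$ and $N_k\ge2N_{k-1}$ is so large that the $k$th term has $\CI$ norm at most
$2^{-k}$ and second derivative bounded by $2k$. The series converges in $\CI$, and in
$\Wloc$ for every finite $p$. Almost every $r$ lies in finitely many of the supports. If
it lies in none, then $\D^2V(\cdot,r)=0$; if the last one has index $k$, then
$|\D^2V(\cdot,r)|\le2k^2$. This gives $(i)$.

Let $r$ be rational and $v=V(\cdot,r)$. In the sense of distributions,
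$v''=-\sum_ic_i\cos(N_it)$, where $0\le c_i\le i$, and $c_i=i$ for large $i$. Let
$\xi\ge0$ be a nonzero test function supported in a given open interval. Since
$|N_i-N_k|\ge N_i/2\ge2^{i-1}$ for $i\ne k$, integration by parts gives
$$
   \langle v'',\xi\cos(N_k\,\cdot)\rangle
   =-\frac{c_k}2\int_\R\xi+O\Big(\sum_ii\,2^{-i}\Big),
$$
uniformly in $k$. This is unbounded, so $v''$ is not a Radon measure on the interval.
Hence $v$ is not a difference of convex functions there, and $(ii)$ follows.

Let $K\subseteq\R^n$ be bounded and convex, with nonempty interior. On the interior of
its projection to $\R^{m-1}$, the supremum $u$ of $x_m$ over the fibres of $K$ is finite
and concave. The corresponding function for $f(K)$ is $u+V$. If $f(K)$ were convex,
$V=(u+V)-u$ would be a difference of concave functions. Freezing the variables other than
$x_1,x_2$, we would contradict $(ii)$. Regularity of $f$ is evident.
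\end{proof}

For ranges of dimension $2$, hypothesis $(ii)$ of Theorem \ref{thm:ae} is necessary.

\begin{theorem}\label{thm:needles}
Let $n\ge3$ and $\Omega=\inte\B$. There is a continuous
$f\in W^{2,n/2}(\Omega;\R^2)$, with $\D f=\pi$ on a set of positive measure, such that
$f(K)$ is not convex for any convex body $K\subseteq\Omega$.
\end{theorem}

\begin{proof}
Let $\mathcal K_j$ be the family of convex bodies in $\B$ which contain a ball of radius
$1/j$. It is closed in the Hausdorff metric. We claim that, given a smooth
$F=(F_1,F_2):\R^n\longrightarrow\R^2$ and $\theta>0$, there is a smooth $\tilde F$ under
which no member of $\mathcal K_j$ has a convex image, and such that the uniform norm of
$\tilde F-F$, its $W^{2,n/2}$ norm and the measure of its support are all less than
$\theta$.

Let $a=\theta/4$. If $x\in K\in\mathcal K_j$ and $0<t<1$, then $K\cap\ball{x}{2t}$
contains a ball of radius $t/j$. So a sufficiently dense finite set $Z\subseteq\B$
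satisfies
$$
   \max_{Z\cap K}F_2>\max_KF_2-a/2,\quad\forall K\in\mathcal K_j.
$$
Let $r>0$ be so small that the balls $\ball{\xi}{2r}$, $\xi\in Z$, are disjoint. With
cut-off functions at scale $r$, change $F$ in these balls to a smooth $\hat F$ which
equals $F(\xi)$ on $\ball{\xi}{r}$. The change is $O(r)$, its first and second
derivatives are $O(1)$ and $O(1/r)$, and its support has measure $O(r^n)$. Hence it tends
to $0$ in $W^{2,n/2}$ as $r\to0$. Fix $r$ small.

Take a smooth $\vartheta:\R\longrightarrow[0,1]$, equal to $0$ on $(-\infty,0]$ and to
$1$ on $[1,+\infty)$, and put $\psi(x)=\vartheta(M^{-1}\log(r/|x|))$, $\psi(0)=1$. For
$M\ge1$, the second derivatives of $\psi$ and $\psi^2$ are $O(M^{-1}|x|^{-2})$ and are
supported in $\{r\exp(-M)\le|x|\le r\}$. The integrals of their $(n/2)$th powers are
$O(M^{1-n/2})$. So $\psi$ and $\psi^2$, which are supported in $r\B$, tend to $0$ in
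$W^{2,n/2}$ as $M\to\infty$. For large $M$, the mapping
$$
   \tilde F(x)=\hat F(x)+a\sum_{\xi\in Z}\big(\psi(x-\xi)^2,\ \psi(x-\xi)\big)
$$
is as close to $F$ as required.

Let $K\in\mathcal K_j$ and $b=\max_K\hat F_2$. By the choice of $Z$, and since $r$ is
small, $\tilde F(K)$ has a point with second coordinate greater than $b$. It also has one
with second coordinate at most $b$, because the balls $\ball{\xi}{r}$ do not cover $K$.
If $\tilde F(K)$ were convex, its part above the level $b$ would contain a nondegenerate
segment. But this part lies on the finitely many parabolas $t\mapsto F(\xi)+a(t^2,t)$.
The claim is proved.

By Lemma \ref{lem:limit}, every continuous mapping sufficiently close to $\tilde F$ in
the uniform norm also sends no member of $\mathcal K_j$ to a convex set. Start from $\pi$
and apply the claim for $j=1,2,\dots$ in turn, with values of $\theta$ decreasing so fast
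that each of these properties passes to the limit $f$, and that their sum is less than
the measure of $\B$. Then $f=\pi$ on a subset of $\Omega$ of positive measure, and
$\D f=\pi$ almost everywhere on that subset. Every convex body in $\Omega$ belongs to some
$\mathcal K_j$.
\end{proof}

Polyak's theorem and Theorems \ref{thm:ae}, \ref{thm:three} and \ref{thm:needles}
together cover all the values of $n$, $m$ and $p$.

\begin{corollary}
Let $n\ge m\ge2$ and $1\le p\le\infty$. The following are equivalent:

\noindent $(i)$ for every open $\Omega\subseteq\R^n$ and every continuous
$f\in\Wloc(\Omega;\R^m)$, one has $\enl_f(x_0,\epsilon)=o(\epsilon)$ at almost every
regular point $x_0$;

\noindent $(ii)$ every such $f$ which is regular on a set of positive measure sends some
convex body to a convex set;

\noindent $(iii)$ $p=\infty$, or $m=2$ and $p>n/2$, or $n=m=2$.
\end{corollary}

\begin{remark}
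(i) Theorem \ref{thm:upper} does not come from the H\"older continuity of $\D f$. The
function $v(t)=\sum_kk4^{-k}\cos(2^kt)$ is ${\rm C}^{1,\alpha}$ for every $\alpha<1$. By
the argument used for Theorem \ref{thm:three}, the diffeomorphism
$(x_1,x_2)\mapsto(x_1,x_2+v(x_1))$ sends no convex body of the plane to a convex set.

(ii) The optimal order has been determined only for Euclidean balls and $p>n$. We do not
claim that the estimate $o(\epsilon)$ in Theorem \ref{thm:ae} is optimal for $p\le n$.
\end{remark}


\section{Applications to optimization}\label{sec:4}

As in \cite[Section 4]{Uder13}, consider the perturbed problems
$$
   \min_{x\in K}\varphi(x)\quad\hbox{subject to}\quad g(x)+y\in C,
   \leqno(\mathcal P_{K,y})
$$
where $y$ is a parameter, and the localizing set $K$ is now a convex body rather than a
ball. Let $\val_K(y)$ be the optimal value, equal to $+\infty$ if there is no feasible
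point.

\subsection{One constraint}

For a scalar constraint, the Lagrangian minimality and the subdifferentiability of the
value function, obtained in \cite{Uder13} for $\CII$ data, persist for Sobolev data.

\begin{theorem}
Let $\Omega\subseteq\R^n$ be open, let $C\subseteq\R$ be a closed interval, possibly a
point, and let $x_0\in\Omega$. Suppose that:

\noindent $(i)$ $\varphi,g\in\Wloc(\Omega;\R)$, with $2\le n<p<\infty$;

\noindent $(ii)$ $g(x_0)\in C$ and $\D(\varphi,g)(x_0)$ is onto.

\noindent Then for all small $\epsilon>0$ there is a convex body $K$, with
$\ball{x_0}{\epsilon}\subseteq K\subseteq\ball{x_0}{\epsilon+o(\epsilon^\gamma)}$, such
that $\val_K$ is convex, and finite near $0$. For every $y$ interior to its domain, there
is $\lambda\in\partial\val_K(y)$. Each solution $x_y$ of $(\mathcal P_{K,y})$ minimizes
$\varphi+\lambda g$ over $K$, and $\lambda$ is normal to $C$ at $g(x_y)+y$.
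\end{theorem}

\begin{proof}
Take $K$ from Theorem \ref{thm:upper}, applied to $f=(\varphi,g)$. Then
$$
   \val_K(y)=\inf\{t:\ (t,r)\in f(K),\ r+y\in C\}
$$
is convex and bounded below. It is finite near $0$, since $g(K)$ is a neighbourhood of
$g(x_0)$. A subgradient $\lambda$ exists at each interior point $y$ of its domain. For
$x\in K$ and $c\in C$ one has
$$
   \varphi(x)\ge\val_K(c-g(x))\ge\varphi(x_y)+\lambda\,(c-g(x)-y).
$$
The choice $c=g(x_y)+y$ gives the minimality of $x_y$, and the choice $x=x_y$ gives the
normality of $\lambda$.
\end{proof}

\subsection{Two constraints}

With two constraints, it may be that no localization has these properties.

\begin{theorem}
Let $V$ be as in Theorem \ref{thm:three}. On $\R^3$ put $\varphi(x)=x_3+V(x_1,x_2)$ and
$g(x)=(x_1,x_2)$, and let $C=\{0\}$. Then $(\varphi,g)$ is regular everywhere and belongs
to $\Wloc$ for all $p<\infty$. For every convex body $K\subseteq\R^3$, the duality gap
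$$
   \val_K(y)-\sup_{\lambda\in\R^2}\ \min_{x\in K}
   \big(\varphi(x)+\langle\lambda,g(x)+y\rangle\big)
$$
is positive on an open dense subset of the interior of the domain of $\val_K$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{thm:three}. On the interior of its domain,
$\val_K(y)=l(y)+V(-y)$, where $l(y)=\min\{x_3:(-y,x_3)\in K\}$ is finite and convex. The
dual value is finite and convex there too, and it does not exceed $\val_K$. So the gap is
continuous and nonnegative. If it vanished on a disc, $V(-\,\cdot)$ would be a difference
of convex functions on that disc, contrary to Theorem \ref{thm:three}$(ii)$.
\end{proof}


\end{document}
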